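# Polynomial Policies for Robust Serial and Assembly Supply Chains: Dimension-Free Degree Bounds Under an Uncertainty Margin

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the hierarchy of polynomial disturbance-feedback policies of Bertsimas, Iancu and Parrilo on min-max problems driven by one stream of interval demands. Every constraint and every convex piecewise affine cost is assumed to involve the difference of two cumulative quantities. This class contains serial and assembly supply chains with backlogging, capacities and lead times. We prove that, when the demand intervals are shortened by a fraction $\varepsilon$, the hierarchy at degree $(\varepsilon^{-1}\log(N+2))^{O(1/\varepsilon)}$ satisfies all constraints exactly and costs no more than the best unrestricted policy for the original intervals. Here $N$ is the total width of the intervals divided by the smallest positive width, so $N$ is the horizon $T$ when the widths are equal. The degree is independent of the number of echelons, the lead times, the capacities and the costs. For fixed $\varepsilon$ and polynomially bounded $N$, such a policy is computable in quasi-polynomial time. We also prove two lower bounds for the class: the degree must grow as a power of $\log T$ under any fixed margin, and as $\sqrt T$ without one.**

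***Index Terms*—Inventory control, multistage robust optimization, polynomial decision rules, semidefinite programming, sums-of-squares.**

## I. Introduction

Dynamic programming for multistage problems under uncertainty becomes impractical as the state grows. Supply chains are a standard example, since each echelon and each period of lead time adds a state variable. For uncapacitated chains with expected costs, the decomposition of Clark and Scarf [1] removes this difficulty. For worst-case costs, one usually restricts the policy to be static or affine in the observed demands [2]–[4].

Affine policies are optimal for certain scalar systems [5], under lattice and supermodularity conditions [6], and in some decomposable distributionally robust models [7]. Approximation ratios for affine and piecewise affine policies are known in covering problems, and they generally grow with the dimension [8], [9]. With expected costs, there are constant-factor multi-echelon policies [10] and approximation schemes in fixed state dimension [11].

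Bertsimas, Iancu and Parrilo [12] proposed a systematic way to improve on affine policies. They let the controls be polynomials of degree $d$ in past disturbances and certify the constraints by sums-of-squares (SOS), which gives one semidefinite program (SDP) for each $d$. For scalar interval disturbances they show that policies of degree $T-1$ are optimal, but that degree leads to programs of exponential size. In their inventory experiments, low degrees were already nearly optimal, and the improvement did not deteriorate as echelons were added. This raises the question of whether the hierarchy provably avoids the curse of dimensionality on such problems.

We answer this question, up to a margin in the size of the uncertainty set, for a class that contains both inventory models of [12]. Our contributions are the following.

- **A dimension-free degree bound.** Consider one stream of interval demands, with costs and constraints on differences of cumulative quantities. With the intervals shortened by a fraction $\varepsilon$, degree $(\varepsilon^{-1}\log(N+2))^{O(1/\varepsilon)}$ matches the unrestricted optimum for the original intervals (Theorem 1). No stability, strict feasibility or Lipschitz bound is assumed. A linear program (LP) gives the same guarantee. To our knowledge, no approximation scheme of this kind has been published for min-max supply chains of unbounded dimension.
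- **Two lower bounds for the class.** Degree $(\log_2T)^{1/20}$ can lose an unbounded factor under any fixed margin (Theorem 2). Without a margin, degree $\Omega(\sqrt T)$ can be needed to come within 50% of the optimum (Theorem 3).

The proof uses several known devices. These are the local distributions of Sherali and Adams [13], their gluing along a tree [14], decoupled tangent sequences [15], and randomly shifted partitions [16], [17]. The main new step splices simulated runs of an optimal policy according to their amplitudes. The splicing preserves nonanticipativity and distorts each difference constraint by an amount that can be repaired exactly.

Section II states the model and the main theorem. Section III constructs the policies, Section IV gives the lower bounds, and Section V treats the inventory models. Section VI concludes. Supporting proofs are in the Appendix.

### Notation

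We write $\xi_{[t]}=(\xi_0,\dots,\xi_{t-1})$, $y^+=\max(y,0)$, and $[y]_c=\max(-c,\min(y,c))$ for $c\ge0$. A sequence is identified with the step function equal to $\xi_s$ on $[s,s+1)$, so $\int_0^t\xi=\sum_{s<t}\xi_s$. Functions on $\{\pm1\}^T$ are identified with multiaffine polynomials. Constants in $O(\cdot)$ are absolute.

## II. Problem Description

### A. Difference Problems

The demand in period $t=0,\dots,T-1$ is $\bar d_t+\rho\delta_t\xi_t$, where $\xi_t\in[-1,1]$. The widths $\delta_t\ge0$ are not all zero, and $\rho\ge 0$ is the *uncertainty level*. Put

$$N=\frac{\sum_t\delta_t}{\min\{\delta_t:\delta_t>0\}}.$$

A *difference problem* is given by a finite directed multigraph $(V,\mathcal E)$ with the following data.

- Each node $v$ has a decision time $\tau(v)\in\{0,\dots,T\}$.
- There are distinguished *terminals* $o_0,\dots,o_T$, with $\tau(o_t)=t$.
- Each edge $e=(u,v)$ has a cost $h_e$. It is a maximum of finitely many affine functions on a nonempty closed interval $I_e$, and is $+\infty$ outside $I_e$.

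For $x\in\mathbb R^V$, write $\Delta_ex=x_u-x_v$, and let $\tau(e)=\max(\tau(u),\tau(v))$. A *policy at level $\rho$* is a map $X:[-1,1]^T\to\mathbb R^V$ such that $X_v$ depends only on $\xi_{[\tau(v)]}$ and

$$X_{o_t}(\xi)=\rho\sum_{s<t}\delta_s\xi_s .$$

Thus the terminals carry the centered cumulative demand, and the nominal demands are absorbed into the functions $h_e$. The optimal value is

$$J^\star(\rho)=\inf_X\ \sup_{\xi\in[-1,1]^T}\ \sum_{e}h_e(\Delta_eX(\xi)).\tag{1}$$

We assume throughout that the nominal value $J^\star(0)$ is finite.

A policy given on $\{\pm1\}^T$ extends multiaffinely to the box with the same worst-case cost, as in [12, Theorem 2]. Hence (1) is a finite LP and is attained when finite. The function $J^\star$ is convex and nondecreasing.

### B. The Hierarchy

Let $\mathcal Q_d$ be the cone of polynomials

$$\sigma_0+\sum_t\big(\sigma_t^+(1+\xi_t)+\sigma_t^-(1-\xi_t)\big),$$

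where the multipliers are SOS and every term has degree at most $d$. Let $\mathcal C_d$ be the cone generated by the products $\prod_{t\in S}(1\pm\xi_t)$ with $|S|\le d$.

For $\mathcal K\in\{\mathcal Q_d,\mathcal C_d\}$, minimize $J$ over policies $X$ at level $\rho$ and polynomials $g_e(\xi_{[\tau(e)]})$, all of degree at most $d$, subject to

$$\begin{aligned}
\varphi(\Delta_eX)&\in\mathcal K&&\text{for each affine inequality }\varphi\ge0\text{ defining }I_e,&&\text{(2a)}\\
g_e-\psi(\Delta_eX)&\in\mathcal K&&\text{for each affine piece }\psi\text{ of }h_e,&&\text{(2b)}\\
J-\textstyle\sum_eg_e&\in\mathcal K.&&&&\text{(2c)}
\end{aligned}$$

For $\mathcal K=\mathcal Q_d$ this is an SDP, with value $J_d(\rho)$. For $\mathcal K=\mathcal C_d$ we take all polynomials multiaffine and obtain an LP, with value $J_d^{\rm LP}(\rho)$.

The formulation in [12] has one cost majorant per stage. Adding the $g_e$ of a stage gives such a majorant, so our upper bound applies to that formulation too. Other conventions for describing the intervals or rounding degrees change $d$ by an additive constant.

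### C. Main Result

**Theorem 1:** There is an absolute constant $C$ with the following property. For every difference problem, every $\rho>0$, every $\varepsilon\in(0,1/2]$ and every

$$d\ \ge\ \big(\varepsilon^{-1}\log(N+2)\big)^{C/\varepsilon},$$

we have

$$J^\star((1-\varepsilon)\rho)\ \le\ J_d((1-\varepsilon)\rho)\ \le\ J^\star(\rho).$$

The same inequalities hold for $J_d^{\rm LP}$.

*Proof:* See Section III and Appendix C. ∎

The LP has size polynomial in the input and in $(2T+1)^d$. For rational data, fixed $\varepsilon$ and polynomially bounded $N$, it is therefore solvable in quasi-polynomial time.

If the problem remains feasible at a larger level $(1+\gamma)\rho$, with $\gamma\ge2\varepsilon$, the margin can be converted into an ordinary optimality gap. Apply Theorem 1 at level $\rho/(1-\varepsilon)$ and use the convexity of $J^\star$ to get

$$0\le J_d(\rho)-J^\star(\rho)\le\frac{2\varepsilon}{\gamma}\Big(J^\star((1+\gamma)\rho)-J^\star(\rho)\Big).\tag{3}$$

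## III. Construction of Near-Optimal Polynomial Policies

In this section $\delta_t=1$ and $h_e\ge0$. Appendix C removes these restrictions.

### A. A Fallback Policy

Call $(a,p)\in\mathbb R^V\times\mathbb R^V$ a *base-stock pair* if $0\le p_v\le\tau(v)$ for all $v$, and $(a_{o_t},p_{o_t})=(0,t)$ for all $t$. It defines the affine policy $a_v+\rho\int_0^{p_v}\xi$. We will use such a policy only on rare events, so a crude bound on its cost suffices.

**Lemma 1:** Suppose a policy at level 1 has worst-case cost at most $\Gamma$. For every $\eta\in(0,1/2]$ there is a base-stock pair with

$$\sum_e\max_\pm h_e\big(\Delta_ea\pm(1-\eta)\Delta_ep\big)\le O(\eta^{-1}\log(2T))\,\Gamma .$$

*Proof:* See Appendix A. ∎

The rest of the section proves the following statement.

**Proposition 1:** Let $X$ be a policy at level 1 with worst-case cost at most $\Gamma$. Let $(a,p)$ be a base-stock pair with

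$$\sum_e\max_\pm h_e(\Delta_ea\pm\Delta_ep)\le\kappa\Gamma,\qquad\kappa\ge1.\tag{4}$$

For every integer $M\ge2$ there is $k\le(M\kappa\log(T+2))^{O(M)}$ such that

$$J^{\rm LP}_k(1-1/M)\le(1+4/M)\Gamma .$$

We fix the parameters

$$n=\lceil\log_2(T+2)\rceil,\quad K=12(M+1),\quad R=\lceil(M\kappa n)^{C_0}\rceil,\quad k=R^{K+1},\quad\beta=\frac1{M\kappa},$$

where $C_0$ is a sufficiently large absolute constant.

### B. Pseudo-Expectations

On the cube, $\mathcal C_k$ consists of the sums of nonnegative functions of at most $k$ coordinates each. It is invariant under $\xi_t\mapsto\lambda\xi_t$ for $|\lambda|\le1$. Hence $J_k^{\rm LP}$ is nondecreasing in the level, and it suffices to work at level $1-\beta$.

A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on multiaffine polynomials of degree at most $k$ that is nonnegative on $\mathcal C_k$ and satisfies $\tilde{\mathbb E}1=1$. It defines consistent probability laws $\mu_S$ on $\{\pm1\}^S$ for $|S|\le k$. The pseudo-expectations form a polytope. By LP duality, $f\in\mathcal C_k$ exactly when all of them are nonnegative on $f$.

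By the minimax theorem, it is therefore enough to prove the following.

> For each pseudo-expectation $\tilde{\mathbb E}$, there is a solution of (2a) and (2b) at level $1-\beta$, with $\mathcal K=\mathcal C_k$, such that $\tilde{\mathbb E}\sum_eg_e\le(1+4/M)\Gamma$.

Fix $\tilde{\mathbb E}$. The construction uses a random *seed* $\omega$ with finitely many values, independent of $\xi$. A function of $(\xi,\omega)$ is *local* if, for each $\omega$, it depends on at most $k$ coordinates of $\xi$.

Given any pseudo-expectation $\tilde{\mathbb E}'$, we can draw $\omega$ and then draw those coordinates from their local law. This makes a local function an ordinary random variable, and we speak of its law *under* $\tilde{\mathbb E}'$. The cost will be estimated under the fixed $\tilde{\mathbb E}$. Feasibility requires estimates under every $\tilde{\mathbb E}'$.

### C. Sampling and Simulating the Demand

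Set $\xi_s=1$ for $s\notin\{0,\dots,T-1\}$. Draw a shift $U$ uniformly from $\{1,\dots,R^n\}$. The *intervals of scale $i$* are the integer intervals $[-U+lR^i,-U+(l+1)R^i)$, $l\in\mathbb Z$. For $0\le t<T$,

$$\Pr(t\text{ and }t+1\text{ lie in different intervals of scale }i)=\begin{cases}R^{-i},&i\le n,\\0,&i>n.\end{cases}\tag{5}$$

In each interval, independently, choose a uniformly random *sample point*. Only finitely many intervals will matter. The shift and the sample points are part of the seed.

Let $\sigma^0=\xi$. For $i\ge1$, let $\sigma^i_s$ be the value of $\xi$ at the sample point of the scale-$i$ interval *preceding* the one that contains $s$. Let $\alpha_i(t)$ be the left endpoint of the interval of scale $i+3$ that contains $t$.

**Lemma 2:** Let $i\ge1$ and $|q-t|\le1$. Under every pseudo-expectation, and conditionally on any value of $U$,

$$\mathbb E\,\Big|\int_{\alpha_i(t)}^q(\sigma^i-\sigma^{i-1})\Big|\le8R^{i+3/2}.$$

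The next lemma produces actual distributions of demand paths that can follow $\xi$ over a prescribed range of scales. For $\theta\in\Theta=\{12,24,\dots,K\}$, the *list of $\theta$* is the sequence of scales

$$0,\ \theta,\ \theta+K,\ \dots,\ \theta+nK .$$

**Lemma 3:** For each $\theta\in\Theta$ there is a probability law $\pi_\theta$ on $\{\pm1\}^T$ with the following property. For any consecutive scales $i<w$ in the list of $\theta$ and any $t\in\{0,\dots,T\}$, there is a $\pm1$-valued path $\zeta^t(\xi,\omega)$ such that:

- (a) For each seed, $\zeta^t$ reads at most $(n+1)R^K+1$ coordinates, and $\zeta_s^t$ depends only on $\xi_{[s+1]}$. It depends on $t$ only through the scale-$w$ interval $W$ containing $t$.
- (b) For every $(\xi,\omega)$ and $|q-t|\le1$, we have $\big|\int_{\alpha_i(t)}^q(\zeta^t-\sigma^i)\big|\le R^{i+2}$. If $i=0$, then $\zeta^t=\xi$ on $W$.
- (c) Under $\tilde{\mathbb E}$, the path $\zeta^t$ agrees on the horizon with a path of law $\pi_\theta$, except with probability at most $1/(R(T+1))$.

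*Proof of Lemmas 2 and 3:* See Appendix B. ∎

### D. Splicing the Simulated Runs

Regard each edge $e=(u,v)$ as a segment $x(\lambda)$, $0\le\lambda\le1$, running from $v$ to $u$. Extend $a$, $p$ and $X(\zeta)$ linearly along it. For a point $x$ of the graph, define

$$Y(x;\zeta)=X(x;\zeta)-a(x)-\int_0^{p(x)}\zeta,\qquad L(x)=\sum_{\theta\in\Theta}\mathbb E_{\pi_\theta}|Y(x;\zeta)| .$$

Thus $Y$ is the deviation of $X$ from the fallback policy, and $L$ measures its typical size. Both vanish at the terminals.

Add to the seed an independent $\theta$, uniform on the $M$ elements of $\Theta\setminus\{K\}$. We use *layers* $j=0,\dots,2n$, as follows.

| Layer | List used | Upper scale $w_j$ | Threshold $c_j$ (for $j<2n$) |
|---|---|---|---|
| $j=2l$ | list of $\theta$ | $\theta+lK$ | $R^{\theta+lK-3}$ |
| $j=2l+1$ | list of $K$ | $(l+1)K$ | $R^{\theta+lK+4}$ |

Let $i_j$ be the scale preceding $w_j$ in its list. Let $\zeta_j^t$ be the corresponding path of Lemma 3, and put $b_j=R^{i_j+3}$. Since $12\le\theta\le K-12$,

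$$\max(b_j,b_{j+1})\le c_j/R,\qquad R^3c_j\le R^{w_j}\qquad(j<2n).\tag{6}$$

For $|q-t|\le1$ and $|p(x)-t|\le1$, set

$$\begin{aligned}
\Lambda_j^t(q)&=\int_{\alpha_{i_j}(t)}^q(\zeta_j^t-\sigma^{i_j})+\sum_{i=1}^{i_j}\int_{\alpha_i(t)}^q(\sigma^i-\sigma^{i-1}),\\
Z_j^t(x)&=Y(x;\zeta_j^t)+\big[\Lambda_j^t(p(x))\big]_{b_j}.
\end{aligned}$$

The derivative of $\Lambda_j^t$ telescopes to $\zeta_j^t-\xi$. Consequently, almost everywhere on the part of an edge where $|\Lambda_j^t|<b_j$,

$$\frac{d}{d\lambda}\Big(a+\int_0^{p}\xi+Z_j^t\Big)=\Delta_eX(\zeta_j^t).\tag{7}$$

By Lemmas 2 and 3(b) and Markov's inequality, under every pseudo-expectation,

$$\Pr\big(|\Lambda_j^t(q)|\ge b_j\big)\le32R^{-3/2}\le1/R.\tag{8}$$

We now combine the layers. Put $\underline c_j=(c_j-L(x)/R)^+$ and $\overline c_j=(R^2c_j-L(x)/R)^+$. Suppressing $t$ and $x$, start from $y_{2n}=Z_{2n}$ and define, for $j=2n-1,\dots,0$,

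$$y_j'=y_{j+1}-[y_{j+1}]_{\underline c_j},\qquad y_j=y_j'+\big[\,[Z_j]_{R^4c_j}-y_j'\,\big]_{\overline c_j}.\tag{9}$$

The first step erases a small value inherited from the coarser layers. The second moves a bounded distance toward the current layer. Let $G^t(x)=y_0$.

The value $y_j$ is the median of $[Z_j]_{R^4c_j}$ and $y_j'\pm\overline c_j$, and $y_{j+1}\mapsto y_j'$ is 1-Lipschitz. This gives the following stability property.

**(S)** Changing one input $Z_j$ by $z$ changes $y_0$ by at most $|z|$. If $j<2n$, the change is also at most $2R^2c_j$.

With $\phi_t(q)=(1-|q-t|)^+$, define

$$\hat X(x;\xi)=a(x)+\int_0^{p(x)}\xi+\sum_{t=0}^T\phi_t(p(x))\,\mathbb E_\omega G^t(x).\tag{10}$$

**Lemma 4:** Restricted to $V$, $\hat X$ is a policy at level 1 of degree at most $k$.

*Proof:* For each seed, $G^t(x)$ and $G^{t+1}(x)$ together read $O(n^2R^K+nKR^4)$ coordinates, which is less than $k$. This gives the degree bound.

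If $\phi_t(p_v)>0$, then $t\le\lceil p_v\rceil\le\tau(v)$. Lemma 3(a) then shows that $G^t(v)$ depends only on $\xi_{[\tau(v)]}$.

At $o_t$ we have $L=Y=0$, so $|Z_j^t|\le b_j$. By (6) and downward induction, $y_j'=0$ and $y_j=Z_j^t$. Finally, $Z_0^t(o_t)=0$ by Lemma 3(b), so $\hat X_{o_t}=\int_0^t\xi$. ∎

### E. Feasibility

To identify the active branch of (9), scan $j=0,1,\dots,2n-1$ with these rules.

1. If $\big|[Z_j]_{R^4c_j}-y_j'\big|<\overline c_j$, stop. *Select layer $j$* if $|Z_j|<R^4c_j$, and *select the fallback* otherwise.
2. If rule 1 does not apply and $|y_{j+1}|<\underline c_j$, stop and select the fallback.
3. Otherwise continue.

If the scan never stops, select layer $2n$.

When layer $j$ is selected, $y_j=Z_j$, and $y_0$ is $Z_j$ plus a signed sum of the caps $\underline c_i,\overline c_i$ with $i<j$. When the fallback is selected, $y_0$ is a constant plus a signed sum of caps. Each edge splits into finitely many open pieces on which all these functions are affine in $\lambda$ and all comparisons have fixed outcomes.

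On edge $e$, define the local function

$$D^t_e(\lambda)=\begin{cases}\Delta_eX(\zeta_j^t)&\text{if layer }j\text{ is selected},\\ \Delta_ea+\xi_{\lfloor p\rfloor}\Delta_ep&\text{if the fallback is selected}.\end{cases}$$

It always lies in $I_e$. Write

$$\mathbb Af=\int_0^1\sum_t\phi_t(p(x(\lambda)))\,\mathbb E_\omega f^t(\lambda)\,d\lambda .$$

This average maps nonnegative local functions into $\mathcal C_k$. As in Lemma 4, $\mathbb Ah_e(D_e)$ depends only on $\xi_{[\tau(e)]}$.

We also need a constant solution with room on both sides of each constraint. Let $\Xi$ be a random vector that equals $a\pm p$ with probability $1/2$ and $X(\pm\zeta)$ otherwise. Here the signs are uniform, and $\zeta$ is drawn from the uniform mixture of the laws $\pi_\theta$, $\theta\in\Theta$. Put

$$m=\mathbb E\Xi,\qquad r_e=\tfrac12\,\mathbb E|\Delta_e\Xi-\Delta_em| .$$

The vector $m$ vanishes at the terminals. Let $s$ be the sign of $\Delta_e\Xi-\Delta_em$. The densities $1\pm(s-\mathbb Es)/2$ take values in $[0,2]$, and under them $\Delta_e\Xi$ has mean $\Delta_em\pm r_e$. By Jensen's inequality,

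$$\sum_e\max_\pm h_e(\Delta_em\pm r_e)\le2\sum_e\mathbb Eh_e(\Delta_e\Xi)\le(1+\kappa)\Gamma.\tag{11}$$

The definition of $r_e$ gives $|\Delta_ep|\le 4r_e$, $|\Delta_ea-\Delta_em|\le4r_e$ and $\sum_\theta\mathbb E_{\pi_\theta}|\Delta_eX-\Delta_em|\le8(M+1)r_e$. Hence, along $e$,

$$|dp/d\lambda|\le4r_e,\qquad|dL/d\lambda|\le16(M+1)r_e.\tag{12}$$

**Lemma 5:** The polynomial $\mathrm{err}_e=\Delta_e\hat X-\mathbb AD_e$ satisfies $|\tilde{\mathbb E}'\mathrm{err}_e|\le\beta r_e$ for every pseudo-expectation $\tilde{\mathbb E}'$.

*Proof:* Differentiate (10) along the edge and integrate. This gives

$$\mathrm{err}_e=\mathbb A\Big(\Delta_ea+\xi_{\lfloor p\rfloor}\Delta_ep+\frac{dG}{d\lambda}-D_e\Big)+\Delta_ep\int_0^1\mathbb E_\omega\big(G^{\lfloor p\rfloor+1}-G^{\lfloor p\rfloor}\big)\,d\lambda,$$

where the second term is absent if $\Delta_ep=0$. By (7) and the description of the branches, the first integrand has absolute value at most

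$$\frac{4n}R\Big|\frac{dL}{d\lambda}\Big|+2|\Delta_ep|\sum_j\mathbf 1\{|\Lambda_j^t|\ge b_j\}.$$

By (8) and (12), its expected absolute value under $\tilde{\mathbb E}'$ is $O(Mnr_e/R)$.

For the second term, pass from $t$ to $t+1$ one layer at a time and use (S). There are two cases for layer $j$.

*The points $t$ and $t+1$ lie in different intervals of scale $w_j$.* This cannot happen for $j=2n$. For $j<2n$, it contributes at most $2R^2c_jR^{-w_j}\le2/R$ in expectation, by (5) and (6).

*They lie in the same interval.* Then $\zeta_j^{t+1}=\zeta_j^t$, and only the lower limits in $\Lambda_j$ can change. The limit $\alpha_i$ changes only when $\alpha_i(t+1)=t+1$. In that case the corresponding integral changes by its value at $q=t+1$. By (5) and Lemmas 2 and 3(b), the expected contribution is at most $1/R+8nR^{-3/2}$.

Summing over the layers gives $\mathbb E|G^{t+1}-G^t|=O(n/R)$. Therefore $|\tilde{\mathbb E}'\mathrm{err}_e|=O(Mnr_e/R)$, which is at most $\beta r_e$. ∎

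The final policy and cost majorants are

$$X'=(1-\beta)\hat X+\beta m,\qquad g_e=(1-\beta)\,\mathbb Ah_e(D_e)+\beta\max_\pm h_e(\Delta_em\pm r_e).\tag{13}$$

The policy $X'$ has level $1-\beta$. For an affine function $\varphi$ with slope $\varphi'$,

$$\varphi(\Delta_eX')=(1-\beta)\mathbb A\varphi(D_e)+\beta\min_\pm\varphi(\Delta_em\pm r_e)+\Big(|\varphi'|\beta r_e+\varphi'(1-\beta)\,\mathrm{err}_e\Big).$$

The last term belongs to $\mathcal C_k$ by Lemma 5. Taking for $\varphi$ an inequality defining $I_e$ proves (2a). Taking $\varphi=-\psi$ and adding $g_e$ proves (2b).

### F. Cost

**Lemma 6:** $\tilde{\mathbb E}\sum_e\mathbb Ah_e(D_e)\le(1+2/M)\Gamma$.

*Proof:* The idea is that a run can be selected only when its own amplitude lies in a prescribed band. Put $\Psi(x;\zeta)=|Y(x;\zeta)|+L(x)/R$.

Suppose layer $j$ is selected. If $j\ge1$, the scan passed $j-1$, so $|Z_j|\ge c_{j-1}-L/R$. If $j<2n$, then $|Z_j|<R^4c_j$ and $\overline c_j>0$, so $L/R<R^2c_j$. Since $|Z_j-Y(x;\zeta_j^t)|\le b_j$, (6) gives

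$$\Psi(x;\zeta_j^t)\in H_j:=[\,c_{j-1}/2,\ 2R^4c_j\,],$$

with the conventions $c_{-1}=0$ and $c_{2n}=\infty$. As $h_e\ge0$, the cost of the selected layers is at most

$$\sum_jh_e(\Delta_eX(\zeta_j^t))\,\mathbf 1\{\Psi(x;\zeta_j^t)\in H_j\}.\tag{14}$$

Each term of (14) involves a single run, so the dependence between runs plays no role. We bound four contributions.

*Exceptional events of Lemma 3(c).* Every run has total cost at most $\Gamma$ over all edges. Summing over $j$ and $t$, these events contribute at most $(2n+1)\Gamma/R$. Apart from this amount, we may replace even runs in (14) by paths of law $\pi_\theta$, and odd runs by paths of law $\pi_K$.

*Even layers.* For fixed $\theta$ the bands $H_{2l}$ are disjoint, because $c_{2l+1}=R^7c_{2l}$. These layers contribute at most $\mathbb E_{\pi_\theta}h_e(\Delta_eX)$ on edge $e$, and at most $\Gamma$ in total.

*Odd layers.* Here $H_{2l+1}=[R^{\theta+lK-3}/2,\ 2R^{\theta+lK+8}]$. The numbers $\theta+lK$ are distinct multiples of 12, so these bands are disjoint as both $\theta$ and $l$ vary. Neither $\pi_K$ nor $\Psi$ depends on the random $\theta$. Averaging over its $M$ values gives a total of at most $\Gamma/M$.

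*The fallback.* If it is selected at $j$ by rule 1, then $L<R^3c_j$ and $|Z_j|\ge R^4c_j$. If it is selected by rule 2, then $L<Rc_j$ and $y_j'=0$, so $|Z_j|\ge\overline c_j\ge(R^2-1)c_j$. In both cases $|Y(x;\zeta_j^t)|>RL(x)/2$. By the definition of $L$, Markov's inequality and Lemma 3(c), this has probability at most $3/R$ for each $j$. By (4), the total contribution is at most $6n\kappa\Gamma/R$.

Adding the four bounds proves the lemma. ∎

By (11), (13) and Lemma 6,

$$\tilde{\mathbb E}\sum_eg_e\le(1+2/M)\Gamma+\beta(1+\kappa)\Gamma\le(1+4/M)\Gamma .$$

This proves Proposition 1.

## IV. Lower Bounds on the Degree

The following results concern the true worst-case cost of polynomial policies. They therefore hold for any method of certifying the constraints. In both, $\delta_t=1$, the costs are nonnegative, and the instance has size polynomial in $T$.

**Theorem 2:** There are an absolute constant $c>0$ and difference problems with $T=2^n$ and $J^\star(1)\le4$ such that the following holds. For every fixed $\rho\in(0,1]$ and all sufficiently large $n$, each polynomial policy at level $\rho$ of degree at most $n^{1/20}$ has worst-case cost at least $c\rho^2\log n$.

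**Theorem 3:** For every $\ell\ge4$ there is a difference problem with $T=2\ell$ and $J^\star(1)\le2$ such that each polynomial policy at level 1 with worst-case cost at most 3 has degree at least $\sqrt{(\ell-4)/3}-1$.

*Proof:* See Appendix D. ∎

For equal widths and fixed $\varepsilon$, the least degree for which Theorem 1 holds throughout the class thus lies between two positive powers of $\log T$. The margin cannot be dropped, even if a 50% increase in cost is allowed.

## V. Examples From Inventory Management

### A. Single Echelon With Cumulative Order Constraints

For the model of [12, Section V-A], let node $v_t$ carry the total quantity ordered through period $t$. Set $\tau(v_t)=t$ and $v_{-1}=o_0$. Order costs and order bounds belong to the edge $(v_t,v_{t-1})$, and cumulative bounds to $(v_t,o_0)$. The net inventory after period $t$ is a constant plus $X_{v_t}-X_{o_{t+1}}$, so holding and backlog costs belong to $(v_t,o_{t+1})$.

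### B. Serial and Assembly Systems

For the model of [12, Section V-B], let $v_{j,t}$ carry the total shipment to echelon $j$ through period $t$, with $\tau(v_{j,t})=t$. Negative time indices refer to $o_0$. Up to constants, the relevant quantities are the following differences.

| Quantity | Difference |
|---|---|
| Shipment to echelon $j$ in period $t$ | $X_{v_{j,t}}-X_{v_{j,t-1}}$ |
| Inventory at echelon $j\ge2$ | $X_{v_{j,t}}-X_{v_{j-1,t}}$ |
| Slack in the availability constraint at $j\ge2$ | $X_{v_{j,t-1}}-X_{v_{j-1,t}}$ |
| Net inventory at echelon 1 | $X_{v_{1,t}}-X_{o_{t+1}}$ |

Lead times shift the time indices. Shipment and storage capacities restrict the intervals $I_e$. In an assembly system, measure each component in units of the end product and replace $j-1$ by the successor of $j$.

All of these are difference problems, so Theorem 1 applies with a degree that does not depend on the number of echelons.

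## VI. Conclusion

For difference problems with one stream of interval demands, the hierarchy of [12] matches the optimal policy, up to any fixed uncertainty margin, at a degree that is polylogarithmic in $N$ and independent of the state dimension. For the class as a whole, both the margin and the growth of the degree are necessary.

The bound is asymptotic and does not account for the particular success of degree 3 in [12]. The lower bounds use instances outside the two benchmark models, so a constant degree may suffice for those models. Lost sales, fixed ordering costs, several demand streams and uncertainty sets coupled across time are not covered.

## Appendix

### A. Proof of Lemma 1

Let $X$ be the given policy. For each power of two $r\le4T$, let $s_r$ be the largest power of two not exceeding $\max(1,\eta r/4)$. For each multiple $b\in[0,r)$ of $s_r$, consider the law under which $\xi$ is constant on the blocks $[b+jr,b+(j+1)r)$, with independent uniform signs. There are $O(\eta^{-1}\log(2T))$ such laws. Put

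$$\gamma_e=h_e(\Delta_eX(\mathbf 1))+h_e(\Delta_eX(-\mathbf 1))+2\sum_{\text{laws}}\mathbb Eh_e(\Delta_eX).$$

Then $\sum_e\gamma_e\le O(\eta^{-1}\log(2T))\Gamma$.

Call $x\in\mathbb R^V$ *admissible* if $h_e(\Delta_ex)\le\gamma_e$ for all $e$ and $|x_v-x_{o_0}|\le B$ for all $v$, where $B$ bounds $X$ on the cube. These are difference constraints. The vectors $X(\pm\mathbf 1)$ are admissible. By Jensen's inequality, so is the conditional mean of $X$ given the sign of one block.

Let $\mathrm{dist}(u,v)$ be the maximum of $x_u-x_v$ over admissible $x$. It satisfies the triangle inequality, and $x$ is admissible exactly when $x_u-x_v\le\mathrm{dist}(u,v)$ for all $u,v$. The constant paths give $\mathrm{dist}(o_t,o_{t'})\ge|t-t'|$. We claim that

$$\mathrm{dist}(o_t,v)+\mathrm{dist}(v,o_{t'})\ge(1-\eta)g,\qquad g=t+t'-2\tau(v).\tag{15}$$

If $\min(t,t')\le\tau(v)$, then $g\le|t-t'|$ and (15) follows. Otherwise choose a power of two $r\in[g,2g)$. One of the laws has a block $[b,b+r)$ with $\tau(v)\le b\le\tau(v)+\eta g/2$, and then $t,t'\le b+r$. Let $z^\pm$ be the conditional means of $X$ given the sign of that block. They agree at $v$ and at $o_b$. Moreover,

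$$z^+_{o_t}-z^+_{o_b}\ge t-b,\qquad z^-_{o_b}-z^-_{o_{t'}}\ge t'-b .$$

So the left side of (15) is at least $t+t'-2b\ge(1-\eta)g$.

Now define

$$x_v^+=\max_t\big((1-\eta)t-\mathrm{dist}(o_t,v)\big),\qquad x_v^-=\min_t\big(\mathrm{dist}(v,o_t)-(1-\eta)t\big).$$

Both vectors are admissible by the triangle inequality, and $x^\pm_{o_t}=\pm(1-\eta)t$. By (15), $x_v^+-x_v^-\le2(1-\eta)\tau(v)$. Hence

$$a=\frac{x^++x^-}2,\qquad p=\frac{\max(x^+-x^-,0)}{2(1-\eta)}$$

is a base-stock pair. The numbers $\Delta_ea\pm(1-\eta)\Delta_ep$ lie between $\Delta_ex^+$ and $\Delta_ex^-$, so they cost at most $\gamma_e$. ∎

### B. Sampling and Simulation

*Proof of Lemma 2:* Let $\alpha=\alpha_i(t)$, and let $\alpha'$ be the left endpoint of the scale-$i$ interval containing $t$. For $l\in\{i-1,i\}$, let $S_l$ be $R^l$ times the sum of $\xi$ over the scale-$l$ sample points in $[\alpha,\alpha')$. Accounting for the delay in $\sigma^l$ and for the range between $\alpha'$ and $q$, the integral differs from $S_i-S_{i-1}$ by at most $6R^i$.

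For fixed $\xi$, the variables $S_i$ and $S_{i-1}$ are independent unbiased estimates of the same sum. Thus, on the cube,

$$\mathbb E_\omega\big[(S_i-S_{i-1})^2\mid U\big]=\sum_{l=i-1}^{i}\sum_JR^{2l}(1-\bar\xi_J^{\,2}),$$

where $J$ ranges over the scale-$l$ intervals in $[\alpha,\alpha')$ and $\bar\xi_J$ is the average of $\xi$ on $J$. Every pseudo-expectation satisfies $|\tilde{\mathbb E}'\xi_s\xi_{s'}|\le1$. Its value on the right side is therefore at most $2(R^{2i+3}+R^{2i+2})\le4R^{2i+3}$. The Cauchy–Schwarz inequality finishes the proof. ∎

*Proof of Lemma 3:*

**The law.** Fix the shift and the sample points. The intervals of the positive scales in the list form a tree, rooted at the top-scale interval containing the horizon. For a node $I$, define three sets.

- $S_I$ consists of the sample points in $I$ at the preceding scale of the list. At a leaf, $S_I=I$.
- $B_I$ consists of the points of $S_I$, and of $S_{I'}$ for all ancestors $I'$, that are at most $\max I$.
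- $P_I=\{s\in B_I:s<\min I\}$.

Then $|B_I|\le(n+1)R^K$, and $P_I\subseteq P_J\subseteq B_I$ for each child $J$ of $I$.

For $y\in\{\pm1\}^{P_I}$, the procedure $\mathrm{Gen}(I,y)$ draws $z$ from $\mu_{B_I}$ conditioned on $z|_{P_I}=y$. If $I$ is a leaf, it outputs $z|_I$. Otherwise it concatenates independent calls $\mathrm{Gen}(J,z|_{P_J})$ over the children $J$. When a conditioning value has probability zero, any extension of it is used.

Let $\pi_\theta$ be the law of the output at the root, restricted to the horizon and averaged over the shift and sample points. Induction from the leaves, using consistency of the local laws, gives

$$\mathbb E\,\mathrm{Gen}(I,y)_s=\tilde{\mathbb E}\big[\xi_s\ \big|\ \xi|_{P_I}=y\big]\qquad(s\in I)\tag{16}$$

for every $y$ of positive probability.

**The simulator.** Let $I_0\supset\dots\supset I_r=W$ be the path from the root to $W$. Run $\mathrm{Gen}$ with two changes. At $I_l$, for $l<r$, condition the draw on $z=\xi$ over $P_{I_{l+1}}$. At $W$, take $z=\xi|_{B_W}$. Call the output $\zeta^\circ$. All random draws are stored in the seed in advance, one for each possible call and conditioning value.

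The simulator reads only $\xi|_{B_W}$. It is nonanticipative, as can be checked for each kind of subtree.

- A child $J$ of $I_l$ that precedes $I_{l+1}$ receives only $\xi|_{P_J}$. So does a child $J$ of $W$.
- A child of $I_l$ that follows $I_{l+1}$ depends on $\xi$ only before $\min I_{l+1}$.
- If $W$ is a leaf, it copies $\xi$.

Under $\tilde{\mathbb E}$, the draws at $I_0,\dots,I_{l-1}$ determine $\xi|_{P_{I_l}}$ and depend on $\xi$ only through it. Given those draws, $\xi|_{B_W}$ therefore has the law $\mu_{B_W}$ conditioned on $\xi|_{P_{I_l}}$. So the draw at $I_l$ has exactly the law prescribed by $\mathrm{Gen}$, and $\zeta^\circ$ has law $\pi_\theta$.

**Tracking.** If $i=0$, take $\zeta^t=\zeta^\circ$. Otherwise treat each scale-$(i+3)$ interval of $W$ separately. At the end of each scale-$i$ block, inspect the integral of $\zeta^\circ-\sigma^i$ from the start of that interval. If its absolute value exceeds $\frac34R^{i+2}$, replace $\zeta^\circ$ by $\sigma^i$ on the rest of the interval. Call the result $\zeta^t$.

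This reads at most one more coordinate and remains nonanticipative, which proves (a). One block changes the integral by at most $2R^i$, which proves (b).

For (c), let $J_1,J_2,\dots$ be the children of $W$, with scale-$i$ sample points $s_1,s_2,\dots$. Condition on the shift and on the sample points at all other scales. Let $\mathcal F_l$ be generated by $s_1,\dots,s_{l-1}$, by $\xi|_{P_{J_l}}$, and by the outputs on $J_1,\dots,J_{l-1}$.

Under $\tilde{\mathbb E}$, the point $s_l$ is uniform on $J_l$ and independent of $\mathcal F_l$. By (16), the variables

$$\sum_{s\in J_l}\zeta^\circ_s-R^i\xi_{s_l}$$

are martingale differences, bounded by $2R^i$. The delay in $\sigma^i$ changes their partial sums by at most $2R^i$. A replacement therefore requires one of at most $R^K$ sums, each of at most $R^3$ consecutive differences, to exceed $R^{i+2}/2$ in absolute value. By the Azuma–Hoeffding inequality, this has probability at most

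$$2R^Ke^{-R/32}\le\frac1{R(T+1)}.\qquad∎$$

### C. Proof of Theorem 1

We first convert LP certificates into SOS certificates, by the classical device of taking square roots in a Banach algebra of power series.

**Lemma 7:** If $f\in\mathcal C_k$ and $\eta\in(0,1/2]$, then $f((1-\eta)\xi)\in\mathcal Q_d$ for some $d=O(k/\eta^2)$.

*Proof:* By symmetry it suffices to treat $F=\prod_{t\in S}(1+(1-\eta)\xi_t)$ with $|S|\le k$. For a power series $u$, let $\|u\|_r=\sum_\alpha|u_\alpha|r^{|\alpha|}$. This norm is submultiplicative, and the binomial series gives $\|\sqrt{1+u}\|_r\le2$ whenever $\|u\|_r\le1$.

Take $r=1+\eta$ and $c=\eta^{2k}$. Then $\|c/F\|_r\le1$. So the series $g=\sqrt F\sqrt{1-c/F}$ satisfies $g^2=F-c$ and $\|g\|_r\le2^{k+1}$. Its truncation $g_m$ to degree $m$ satisfies

$$\|F-c-g_m^2\|_1\le2\cdot4^{k+1}r^{-m}\le c$$

for some $m=O(k/\eta^2)$ with $m\ge k$. Hence $F-g_m^2$ is a nonnegative combination of polynomials $1\pm\xi^\alpha$ with $|\alpha|\le2m$.

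These belong to $\mathcal Q_{4m+1}$. Indeed,

$$2(1\pm\xi^\alpha)=(1\pm\xi^\alpha)^2+(1-\xi^{2\alpha}),$$

the last term telescopes into squares times factors $1-\xi_t^2$, and

$$2(1-\xi_t^2)=(1+\xi_t)^2(1-\xi_t)+(1-\xi_t)^2(1+\xi_t).\qquad∎$$

The left inequality of Theorem 1 holds because all polynomials in either cone are nonnegative on the box. For the right inequality, absorb $\rho$ into the widths and assume $J^\star(1)<\infty$. Put $M=\lceil12/\varepsilon\rceil$, $\eta=1/M$ and $J^0=J^\star(0)$.

**Step 1: equal widths.** Let $\delta=\eta\min\{\delta_t:\delta_t>0\}$. Split period $t$ into $\lfloor\delta_t/\delta\rfloor$ subperiods of width $\delta$. The new intermediate terminals are isolated, and the two terminals around a period of width zero are identified. The new horizon is at most $MN$.

The optimal value $\hat J$ of the split problem at level 1 is at most $J^\star(1)$, since an original policy can be applied to the aggregated demands.

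Conversely, consider an LP solution of the split problem at level $\rho'$. Identify the variables of each period on the cube, and then scale each variable down. This gives an LP solution of the original problem at level $(1-\eta)\rho'$ with the same value. Both operations preserve $\mathcal C_k$. We now choose units so that $\delta=1$.

**Step 2: nonnegative costs.** LP duality for the nominal problem gives numbers $f_e$ such that $\sum_ef_e\Delta_ex$ depends only on the terminal coordinates and

$$J^0=\sum_e\min_z\,(h_e(z)-f_ez).$$

Subtract from each $h_e$ the linear function $f_ez$ and this minimum, obtaining $\bar h_e\ge0$. For suitable numbers $\lambda_t$, the cost of any policy is

$$J^0+\sum_e\bar h_e(\Delta_eX)+\sum_t\lambda_t(X_{o_{t+1}}-X_{o_t}).$$

In particular, $\hat J\ge J^0+\|\lambda\|_1$.

Use the costs $\bar h_e$, and add edges $(o_{t+1},o_t)$ with cost $|\lambda_t|+\lambda_tz$ on $[-1,1]$. This problem has nonnegative costs, and its optimal value at level 1 is

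$$\Gamma=\hat J-J^0+\|\lambda\|_1\le2(\hat J-J^0).$$

Its LP solutions give LP solutions of the split problem, with the value shifted by $J^0-\|\lambda\|_1$.

**Step 3: the main construction.** Lemma 1 gives a base-stock pair for level $1-\eta$, with $\kappa=O(M\log(2MN))$. If $X$ is optimal at level 1, then $X((1-\eta)\xi)$ is a policy at level $1-\eta$ with cost at most $\Gamma$. After a change of units, Proposition 1 applies. It gives an LP solution of the split problem at level $(1-\eta)^2$ with value at most

$$\hat J+4\eta\Gamma\le\hat J+8\eta(\hat J-J^0).$$

Mix this solution with an optimal nominal solution, giving the latter weight $8\eta$. The value becomes at most $\hat J$, and the level is multiplied by $1-8\eta$.

**Step 4: conclusion.** Undo Step 1 and, for the SDP, apply Lemma 7. The resulting level is at least

$$(1-\eta)^4(1-8\eta)\ge1-12\eta\ge1-\varepsilon .$$

Any excess level can be removed by scaling the LP solution first. The degree is $O(kM^2)$, with $k$ from Proposition 1, and this is at most $(\varepsilon^{-1}\log(N+2))^{O(1/\varepsilon)}$. ∎

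### D. Proofs of the Lower Bounds

Both proofs use the same gadget. Given a node $v$, a terminal $o$ with $\tau(o)\ge\tau(v)$, and $b\ge0$, add nodes $v^+$ and $v^-$ with decision time $\tau(o)$. Impose

$$X_{v^+}\ge\max(X_v+b,X_o),\qquad X_{v^-}\le\min(X_v-b,X_o).$$

The *excess* $X_{v^+}-X_{v^-}-2b$ is at least $(|X_o-X_v|-b)^+$, and an unrestricted policy can attain this value. Under a polynomial policy of degree $d$, the excess is a polynomial of degree at most $d$.

We also use the inequalities of Markov and Nikolskii [18]. For polynomials of degree at most $d$ on $[0,1]$,

$$\|f'\|_\infty\le2d^2\|f\|_\infty,\qquad\|f\|_\infty\le(d+1)^2\|f\|_{L^1}.\tag{17}$$

*Proof of Theorem 2:* For each dyadic interval $I=[s,s')$ that is the right half of its parent, introduce a node $v_I$ with $\tau(v_I)=s$. For each $\alpha\in\{2^{-1},\dots,2^{-n}\}$, attach a gadget to $v_I$ and $o_{s'}$ with $b=\alpha|I|$. Let $g_{I,\alpha}$ be its excess divided by $|I|$. The total cost is

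$$\sum_I\frac{|I|}T\sum_\alpha\alpha\,g_{I,\alpha}.$$

For the upper bound, predict the demand on $I$ by the demand on its left sibling, as in Drucker's prediction method [19]. Let $x_I$ be the difference between the averages of $\xi$ on the two siblings. Then $\sum_\alpha\alpha(|x_I|-\alpha)^+\le2x_I^2$. Orthogonality of the Haar system gives $\sum_I(|I|/T)x_I^2\le2$. Hence $J^\star(1)\le4$.

For the lower bound, let $a_0=n^{-1/2}$. Let $\nu$ have mass $1/2$ at $a_0$, mass $1/(2n)$ spread uniformly on $[0,1]$, and its remaining mass at 0. Assign the value 0 to the root of the dyadic tree. If a node has value $m$, each child $J$ independently receives

$$m_J=m+A_J(s_J-m),$$

where $A_J\sim\nu$, and $s_J=\pm1$ has mean $m$ and is independent of $A_J$. Let $\xi$ be the vector of leaf values. Since $\mathbb EA_J^2\le1/n$, every node satisfies $\mathbb E(1-m^2)\ge(1-1/n)^n\ge1/4$.

Fix a feasible policy of degree $d\le n^{1/20}$ and a pair $(I,\alpha)$. Put

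$$f(a)=\mathbb E[g_{I,\alpha}\mid A_I=a],\qquad F=\mathbb Eg_{I,\alpha}.$$

For each $j$, $\mathbb E[m_J^j\mid m]$ is a polynomial of degree at most $j$ in $m$. So, given everything outside the subtree of $I$, the conditional mean of $g_{I,\alpha}$ is a polynomial of degree at most $d$ in $m_I$. It follows that $f$ is a polynomial of degree at most $d$, nonnegative on $[0,1]$, with $f'(0)=0$.

The definition of $\nu$ gives $f(0)\le4F$, $f(a_0)\le2F$ and $\int_0^1f\le2nF$. By (17), $\|f'''\|_\infty=O(d^8nF)$. Taylor's formula about 0, evaluated at $a_0$, gives $f''(0)\le O(nF)$. A second use of that formula gives

$$f(a)\le O(a^2nF)\qquad\text{for }n^{-1/2}\le a\le n^{-2/5}.\tag{18}$$

Now let $a=2\alpha/\rho$ lie in this range. Condition on $A_I=a$ and on everything outside the subtree of $I$, which fixes $X_{v_I}$ and the parent value $m$. The two values of $s_I$ give conditional means of $(X_{o_{s'}}-X_{v_I})/|I|$ that differ by $2\rho a=4\alpha$. Each has probability at least $(1-m^2)/4$. By Jensen's inequality, $f(a)\ge\alpha/16$. With (18), this gives $\alpha F=\Omega(\rho^2/n)$.

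For large $n$, there are $\Omega(\log n)$ such values of $\alpha$. Since $\sum_I|I|/T=n/2$, the expected cost is $\Omega(\rho^2\log n)$. ∎

*Proof of Theorem 3:* For $t=1,\dots,\ell$, introduce a node $v_t$ with $\tau(v_t)=t$. Attach a gadget to $v_t$ and $o_{t+\ell}$ with $b=\ell-1$, and let $g_t$ be its excess. The total cost is $\sum_tg_t$.

Take $X_{v_t}=X_{o_t}+\xi_{t-1}$. On the cube, the least excess is 2 if $\xi_t=\dots=\xi_{t+\ell-1}=-\xi_{t-1}$, and is 0 otherwise. This pattern occurs for at most one $t\le\ell$. Hence $J^\star(1)\le2$.

Consider now a policy of degree $d$ with worst-case cost at most 3. After any history $\xi_{[t]}$, the values of $g_t$ on the two constant continuations $\pm1$ sum to at least 2.

Let $\mathbf 1^{(t)}$ be the all-ones path with coordinate $t$ flipped. On the path that switches from $+1$ to $-1$ at time $t$, we have $g_t+g_{t+1}\le3$. Applying the previous observation at times $t$ and $t+1$ gives

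$$g_t(\mathbf 1)+g_{t+1}(\mathbf 1^{(t)})\ge1\qquad(1\le t<\ell).\tag{19}$$

Let the coordinates be independent signs, each equal to $-1$ with probability $q$, and put

$$P(q)=\mathbb E\sum_{t=1}^{\ell-1}\mathbf 1\{\xi_t=-1\}\,g_{t+1}(\xi).$$

This polynomial has degree at most $d+1$, takes values in $[0,3]$ on $[0,1]$, and satisfies $P'(0)=\sum_tg_{t+1}(\mathbf 1^{(t)})$. Applying (17) to $P-3/2$ gives $P'(0)\le3(d+1)^2$. Summing (19) yields $\ell-1\le3+3(d+1)^2$. ∎
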